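\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Multi-Level Neural Networks Decode\\ Every Subspace of Large Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An associative memory can store exponentially many patterns of length $n$ if they lie in a subspace. Known memories of this kind correct many errors only when the subspace has further structure: its constraints must be sparse, random or well conditioned.

We show that a large minimum distance is enough. For every set of patterns over a fixed alphabet whose real span has linear minimum distance, one can learn in polynomial time a multi-level network that recalls each pattern exactly, in polynomial time, from $n/\mathrm{polylog}\,n$ random errors. The constraints may be dense and exponentially ill conditioned. In coding terms, a single efficient algorithm decodes all real linear codes of linear distance from this many independent, bounded integer errors. The corresponding statement over finite fields is believed to be false. The proof rests on a structure theorem: after a learned change of basis, a random set of $n/\mathrm{polylog}\,n$ columns of the constraint matrix splits into small, almost orthogonal groups, all taken from one list of polynomial length.
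\end{abstract}

\section{Introduction}
An associative memory first \emph{learns} a set of patterns and later \emph{recalls} any one of them from a corrupted copy. Recall is a decoding problem, with one important difference from its counterpart in communications. An engineer chooses a code that is easy to decode, whereas a memory has to decode whatever code its data happen to form.

The Hopfield network \cite{hopfield} handles only $O(n)$ random patterns with $n$ neurons. Kumar, Salavati and Shokrollahi \cite{KSS} reached exponential capacity by storing integer patterns that satisfy a system of real linear constraints. They needed the constraints to be known and to form an expander graph. Salavati and Karbasi \cite{SK} set out to drop both requirements. They proposed to learn the constraints from examples, and to make up for the missing expansion with a network of several levels. Their analysis covers one error in each local network. Later designs correct many more errors, but they do so by placing new conditions on the data \cite{conv,MR15,MR17,CF}.

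This leaves a basic question open. Suppose we know only that the subspace is redundant, say that it has a large minimum distance. Can a memory then be learned and operated efficiently? Coding theory suggests that it cannot. A random binary linear code has linear distance, yet decoding it from even $\sqrt n$ random errors is a standard hardness assumption \cite{alekh}. The classical polynomial-time method for arbitrary linear codes corrects $O(\log n)$ errors \cite{prange}.

Our main result is that over the real numbers the answer is yes, for $n/\mathrm{polylog}\,n$ random errors. As \cite{SK} suggested, levels take the place of expansion. In our network, however, the levels are learned from the data. We first rescale the constraints. We then bind two groups of neurons into a higher-level unit whenever their errors can have similar effects on the constraints. We prove that this process creates only polynomially many units, and that simulated annealing with one unit updated at a time finds the stored pattern.

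Section~\ref{sec:formulation} states the problem and the main theorem, and reviews related work. The learning algorithm is in Section~\ref{sec:learning} and the multi-level network in Section~\ref{sec:multi}. Section~\ref{sec:recall} analyzes recall and Section~\ref{sec:capacity} treats capacity. Open questions are listed in Section~\ref{sec:future}.

\section{Problem Formulation}\label{sec:formulation}
The patterns form a set $\mc X\subseteq\{0,\dots,S-1\}^n$, where $S\ge2$ is fixed. Let $V\subseteq\R^n$ be the span of their pairwise differences and let $k=\dim V$. In the \emph{learning phase} we see examples $x^1,\dots,x^N\in\mc X$.

In the \emph{recall phase} we see a noisy copy of a pattern $x$. Its entries are corrupted independently, and a neuron in state $b$ is observed in state $b'$ with probability $Q(b,b')$. The channel $Q$ is known and may differ from neuron to neuron. The noise has \emph{rate} at most $p$ if $Q(b,b)\ge1-p$ for all $b$. Examples are bit flips and additive $\pm1$ noise clipped at the ends of the alphabet.

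A \emph{random set of density $q$} contains each $i\in[n]$ independently with probability $q$. Call $U\subseteq[n]$ \emph{recoverable} if no non-zero vector of $V$ is supported in $U$, so that entries erased on $U$ are determined by the others.

\begin{definition}
The subspace $V$ is \emph{$q$-redundant} if a random set of density $q$ is recoverable with probability at least $3/4$, and every set of size at most $\log n$ is recoverable.
\end{definition}

If every non-zero vector of $V$ has at least $\delta n$ non-zero entries, for a fixed $\delta>0$, then $V$ is $\delta/4$-redundant for large $n$, by Markov's inequality. The definition concerns exact linear dependence only. It allows $V$ to contain many vectors that are extremely close to sparse ones.

\begin{theorem}\label{thm:main}
Fix $S\ge2$ and $a>0$, and let $n$ be large. Suppose that $V$ is $q$-redundant for a given $q\ge(\log n)^{-a}$, and that the noise has rate at most
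\[
p=q^2/(\log n)^{23}.
\]
From the examples, an algorithm running in time $\mathrm{poly}(n,N)$ builds a network of size $\mathrm{poly}(n)$ that, with probability $1-n^{-\omega(1)}$, has the following property. For every pattern $x$ in the affine hull of the examples, the network returns $x$ from its noisy copy in time $\mathrm{poly}(n)$, with probability at least $1-1/n$.
\end{theorem}

Thus $k+1$ affinely independent examples suffice to memorize all of $\mc X$. If instead the examples and $x$ are drawn independently from any one distribution on $\mc X$, then $x$ misses the hull with probability at most $(k+1)/(N+1)$. This follows by symmetry, since at most $k+1$ of the $N+1$ points lie outside the affine hull of the others.

Logarithms are natural and $\|\cdot\|$ is the Euclidean or operator norm. \emph{Negligible} means $n^{-\omega(1)}$. Throughout, $n$ is large and
\begin{gather*}
\ell=\lceil\log n\,\log\log n\rceil,\quad t=\Big\lceil\frac{10\log n}{\log\log n}\Big\rceil,\quad \theta=\frac1{32\ell^2},\\
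K=28\ell/\theta^2,\qquad \tau=q/K,\qquad \kappa=2\ell/\tau,\\
\varepsilon=12\cdot2^Sp,\qquad \rho=4\sqrt\varepsilon .
\end{gather*}
Since $\kappa=O(\ell^6/q)$ and $\rho=O(q/(\log n)^{11.5})$, we have
\begin{equation}\label{eq:param}
\rho\kappa=o(\ell^{-5}),\qquad (\kappa\ell)^{t}=n^{O(1)},\qquad t=o(\log n).
\end{equation}
Also, $n^{O(1)}e^{-\Omega(\ell)}$ is negligible.

\subsection{Related Works}
Karbasi, Salavati and Shokrollahi \cite{conv} extended \cite{SK} to overlapping clusters of neurons. They correct a linear number of random errors when the graph of clusters is random. Mazumdar and Rawat \cite{MR15,MR17} correct $n/\mathrm{polylog}\,n$ adversarial errors when the subspace comes from a model that supplies a null space property or an expander. Chaudhuri and Fiete \cite{CF} also rely on expanders.

For binary and quantum codes with checks of bounded degree, random errors form small clusters in the Tanner graph \cite{KP}. Zhao, Yuan and Liu \cite{ZYL} use this to decode all such codes efficiently at constant noise. A general subspace has no sparse Tanner graph, and our units serve as a substitute for its connected sets. For dense binary codes that are balanced, Bogdanov et al.\ \cite{BCLV} correct $O(\log^2n)$ errors after unbounded preprocessing.

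Over the reals, $\ell_1$ decoding \cite{CT} needs a quantitative hypothesis such as restricted isometry. Two results avoid such hypotheses. Diakonikolas, Park and Tzamos \cite{DPT} rescale the data and recover a linear function exactly under constant random corruption. They need $n$ to be roughly cubic in $k$, whereas exponential capacity forces $k=\Omega(n)$. Chandrasekaran, Meka and Stavropoulos \cite{CMS} treat sparse regression with an arbitrary matrix and a random support. They bound the prediction error, with about $s^4$ rows for sparsity $s$, and do not recover the sparse vector.

We borrow several techniques. The rescaling in Section~\ref{sec:learning} is a form of Forster and Brascamp--Lieb scaling \cite{forster,GGOW}. Merging columns into almost orthogonal clusters appears, for structured matrices, in \cite{QA}. Our counting and coupling arguments adapt the method of spread families \cite{ALWZ,FKNP,MNSZ}, and our bound on a random submatrix follows \cite{tropp08,CD}. Recall follows a stochastic localization path \cite{eldan} and is analyzed through a weak Poincar\'e inequality, as in \cite{HMRW}. To prove that inequality we exchange clusters between two samples, an idea familiar from spin glass simulation \cite{houdayer}, and we use an argument of Bauerschmidt and Bodineau \cite{BB}.

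\section{Learning Algorithm}\label{sec:learning}
By Gaussian elimination we first find an integer matrix $W$ with $m\le n$ rows whose kernel is spanned by the vectors $x^j-x^1$. Its entries can be taken to be minors of the matrix of these vectors, up to sign, so they are at most $n!\,S^n\le2^{n^2}$ in absolute value. Its kernel lies in $V$ and is therefore $q$-redundant. From now on we use only these properties of $W$, and recoverability refers to $\ker W$. A set is then recoverable exactly when its columns are independent.

For an invertible $M$, the matrix $H=MW$ expresses the same constraints as $W$. For $A\subseteq[n]$, let $H_A$ consist of the columns of $H$ indexed by $A$, and let $P_A$ be the orthogonal projector onto their span. We look for $M$ such that this span, for a random set, is almost orthogonal to any fixed direction.

Let $\mc T$ be the following distribution. Draw a random set $U$ of density $q$, conditioned on being recoverable, and keep each of its elements with probability $1/K$. Algorithm~\ref{alg:learn} repeatedly weakens a direction in which the constraints respond too often.

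\begin{algorithm}[t]
\caption{Rescaling the Constraints}\label{alg:learn}
\begin{algorithmic}[1]
\REQUIRE constraint matrix $W$, density $q$
\ENSURE $H=MW$
\STATE $M\gets I$.
\FOR{at most $2n^3+1$ rounds}
\STATE Let $\widehat\Sigma$ be the average of $P_T$ over $n^4$ fresh samples $T\sim\mc T$, where $H=MW$.
\STATE By rounding a top eigenvector, find an integer vector with entries of size at most $n^2$ whose normalization $v$ satisfies $v^\top\widehat\Sigma v\ge\|\widehat\Sigma\|-1/K$.
\STATE If $v^\top\widehat\Sigma v<5/K$, stop.
\STATE $M\gets(I-\frac12vv^\top)M$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learn}
Algorithm~\ref{alg:learn} runs in polynomial time. Except with negligible probability, its output has the following properties.
\begin{enumerate}
\item If $P$ is any fixed orthogonal projector of rank at most $\ell$ and $T$ is a random set of density $\tau$, then
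\begin{equation}\label{eq:iso}
\Pr\{\|PP_T\|>\theta\}\le1/2.
\end{equation}
\item $\|H\|\le n2^{n^2}$, and $\|Hu\|\ge2^{-2n^3}$ for every integer vector $u$ with $Hu\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each update multiplies $M$ by a rational matrix with a common denominator of $O(\log n)$ bits, so all numbers have polynomial length. Let $\Sigma=\E_{\mc T}P_T$. By Hoeffding's inequality applied to each entry, $\|\widehat\Sigma-\Sigma\|\le1/K$ in every round, except with negligible probability. Assume this, and consider
\[
\Phi=K\,\E_{\mc T}\log\det(H_T^\top H_T)-\log\det(M^\top M).
\]
Initially $\Phi\le n\log(n4^{n^2})\le2n^3$, by Hadamard's inequality and $K\,\E|T|\le n$.

We claim that $\Phi\ge0$ always. Split a recoverable $U$ uniformly at random into $K$ classes $T_1,\dots,T_K$. Fischer's inequality gives
\begin{align*}
\prod_c\det(H_{T_c}^\top H_{T_c})&\ge\det(H_U^\top H_U)\\
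&\ge\det(W_U^\top W_U)\det(M^\top M).
\end{align*}
The second step uses eigenvalue interlacing and $\|M\|\le1$. The determinant of $W_U^\top W_U$ is a positive integer. When $U$ is drawn as in the definition of $\mc T$, each $T_c$ has law $\mc T$. Taking logarithms and expectations proves the claim.

An update multiplies $\det(H_T^\top H_T)$ by $1-\frac34v^\top P_Tv$ and $\det(M^\top M)$ by $1/4$. It occurs only when $v^\top\Sigma v\ge4/K$, so it changes $\Phi$ by at most $-3+\log4<-1$. The algorithm therefore stops after at most $2n^3$ updates. The singular values of $M$ then lie in $[2^{-2n^3},1]$, which gives the second property.

At the end $\|\Sigma\|\le7/K$, and so
\[
\E_{\mc T}\|PP_T\|^2\le\tr(P\Sigma)\le7\ell/K=\theta^2/4.
\]
By Markov's inequality, the event in \eqref{eq:iso} has probability at most $1/4$ under $\mc T$. Removing the conditioning on $U$ yields a random set of density $\tau$ and adds at most $1/4$.
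\end{proof}

In what follows $H$ is fixed and has these two properties.

\section{Multi-level Network Architecture}\label{sec:multi}
Rescaling need not make $H$ well conditioned. Two columns may still be almost parallel, and moving an error from one neuron to the other then requires a joint update. The tiny difference of these columns points in a new direction. That direction may be almost parallel to a third column, and so on. Algorithm~\ref{alg:units} records such chains. The sets that it produces are called \emph{units}.

\begin{algorithm}[t]
\caption{Building the Levels}\label{alg:units}
\begin{algorithmic}[1]
\REQUIRE rescaled constraints $H$
\ENSURE the family $\mc A$ of units
\STATE $\mc A\gets\{\{1\},\dots,\{n\}\}$.
\REPEAT
\STATE Form the next level: add $A\cup B$ to $\mc A$ for all disjoint $A,B\in\mc A$ with $|A|+|B|\le2t$ and $\|P_AP_B\|>\theta$.
\UNTIL{no new set is added}
\end{algorithmic}
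\end{algorithm}

\begin{theorem}\label{thm:count}
For every $j$, a non-empty set $C$ lies in at most $\kappa^{j-|C|}$ units of size $j$. Moreover,
\begin{equation}\label{eq:frame}
\Big\|\sum_{A\in\mc A,\ |A|=j}P_A\Big\|\le16(2\kappa)^j.
\end{equation}
In particular $|\mc A|\le n\kappa^{2t}=n^{O(1)}$, and Algorithm~\ref{alg:units} runs in polynomial time.
\end{theorem}

\begin{proof}
We first note that
\begin{equation}\label{eq:cut}
\|P_CP_{A\setminus C}\|>\theta\quad\text{if } A\in\mc A,\ \emptyset\ne C\subsetneq A.
\end{equation}
Indeed, suppose $A$ was formed from $A'$ and $A''$. If $C$ is one of these two sets, \eqref{eq:cut} is the rule for forming $A$. Otherwise $C$ splits $A'$ or $A''$. Then \eqref{eq:cut} follows by induction, because enlarging either subspace cannot decrease the norm.

Suppose the first claim fails for some $j$, and let $C$ be an inclusion-maximal counterexample. Then $r=j-|C|\ge1$. Let $\mc F$ consist of the sets $A\setminus C$, where $A\supseteq C$ is a unit of size $j$, so that $|\mc F|>\kappa^r$. By maximality, each set $Y$ lies in at most $|\mc F|\kappa^{-|Y|}$ members of $\mc F$. Let $T$ be a random set of density $\tau$, and let $Z$ count the members of $\mc F$ inside $T$. Grouping pairs of members by their intersection, we get
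\begin{align*}
\E Z^2&\le\sum_{E\in\mc F}\sum_{Y\subseteq E}|\mc F|\kappa^{-|Y|}\tau^{2r-|Y|}\\
&=(\E Z)^2\Big(1+\frac1{2\ell}\Big)^r\le e^{1/2}(\E Z)^2.
\end{align*}
Hence $Z>0$ with probability at least $e^{-1/2}>1/2$. But $Z>0$ implies $\|P_CP_T\|>\theta$ by \eqref{eq:cut}. This contradicts \eqref{eq:iso}.

For \eqref{eq:frame}, let $\lambda$ be the top eigenvalue of the sum and $v$ a corresponding unit eigenvector. All units in this paragraph have size $j$. The vector $\xi=\sum_{A\subseteq T}P_Av$ lies in the range of $P_T$ and has mean $\tau^j\lambda v$. Disjoint units contribute independently. Using $2\langle P_Av,P_Bv\rangle\le\|P_Av\|^2+\|P_Bv\|^2$, and then the first claim with $C=A\cap B$, we obtain
\begin{align*}
\E\|\xi-\E\xi\|^2&\le\sum_A\|P_Av\|^2\sum_{B:\,B\cap A\ne\emptyset}\tau^{|A\cup B|}\\
&\le\lambda\tau^j(1+\kappa\tau)^j\le\lambda\tau^{2j}(2\kappa)^j.
\end{align*}
If $\lambda>16(2\kappa)^j$, Chebyshev's inequality gives $\|\xi-\E\xi\|\le\|\E\xi\|/2$ with probability at least $3/4$. On this event $v$ is within distance $1/2$ of the range of $P_T$, so $\|P_Tv\|>\theta$. This again contradicts \eqref{eq:iso}.
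\end{proof}

We next show that the units account for all strong interactions among random errors. The sets that arise during recall do not have independent elements, so we need a coupling lemma. It is a form of the spread lemma \cite{ALWZ,FKNP}, and the proof uses the planting idea of \cite{MNSZ}.

\begin{lemma}\label{lem:couple}
Let $X$ be a random subset of a finite set, and let $0<\alpha_i<1/4$. Suppose that $\Pr\{Y\subseteq X\}\le\alpha(Y):=\prod_{i\in Y}\alpha_i$ for every $Y$. Then $X$ can be coupled with a set $G$ that contains each $i$ independently with probability $1-(1-4\alpha_i)^\ell$, so that $\E|X\setminus G|\le2^{-\ell}\,\E|X|$.
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $X$ and put $w(Y)=4^{|Y|}\alpha(Y)$. Draw $X'\sim\mu$. Independently, draw $G_1$ with independent elements and inclusion probabilities $4\alpha_i$. The law of $Z=X'\cup G_1$ has density
\[
\Lambda(Z)=\sum_{x\subseteq Z}\mu(x)/w(x)
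\]
with respect to the law of $G_1$. Given $X'$ and $G_1$, choose $X=x\subseteq Z$ with probability $\mu(x)/(w(x)\Lambda(Z))$. This is the conditional law of $X'$ given $Z$, so $X\sim\mu$. Also $X\setminus G_1\subseteq X\cap X'$.

Since $\Pr\{x\setminus x'\subseteq G_1\}=w(x)/w(x\cap x')$,
\[
\E\big[\Lambda(Z)4^{|X\cap X'|}2^{-|X'|}\big]
=\sum_{x'}\frac{\mu(x')}{2^{|x'|}}\sum_x\frac{\mu(x)}{\alpha(x\cap x')}\le1.
\]
The inequality holds because each of the $2^{|x'|}$ values of $x\cap x'$ contributes at most $1$ to the inner sum. The quantity $\E\log\Lambda(Z)$ is a relative entropy and hence non-negative. Jensen's inequality now gives $\E|X\cap X'|\le\frac12\E|X|$.

The set $X\setminus G_1$ lies in $X'$, which is independent of $G_1$. It therefore satisfies the hypothesis conditionally on each value of $G_1$. Repeat the construction for this conditional law. The new set $G_2$ has the same law for every value of $G_1$, so it is independent of $G_1$. After $\ell$ steps, take $G=G_1\cup\dots\cup G_\ell$.
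\end{proof}

For a unit $A$, let the columns of $O_A$ be an orthonormal basis of the range of $P_A$. Define a symmetric block matrix $\Gamma$, indexed by units, by
\[
\Gamma_{AB}=\begin{cases}O_A^\top O_B&\text{if }\|O_A^\top O_B\|\le\theta,\\0&\text{otherwise.}\end{cases}
\]
Note that $\|O_A^\top O_B\|=\|P_AP_B\|$ and $\Gamma_{AA}=0$.

Given $D\subseteq[n]$, start with its partition into singletons. As long as two parts satisfy $\|P_AP_B\|>\theta$, merge the first such pair in a fixed order. Abort if a part gets more than $t$ elements. If the procedure does not abort, it ends with a partition $\mc P$ of $D$ into units. Writing $\Gamma_{\mc P}$ for the corresponding principal submatrix, we have for all $v=(v_A)_{A\in\mc P}$
\begin{equation}\label{eq:gram}
\Big\|\sum_{A\in\mc P}O_Av_A\Big\|^2=\|v\|^2+v^\top\Gamma_{\mc P}v.
\end{equation}
Call $D$ \emph{separable} if the procedure does not abort and $\|\Gamma_{\mc P}\|\le1/(4\ell)$. The following is the structure theorem.

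\begin{theorem}\label{thm:structure}
Let $D$ be a random set with $\Pr\{Y\subseteq D\}\le\rho^{|Y|}$ for all $Y\subseteq[n]$. Then $D$ is separable with probability at least $1-2n^{-49}$.
\end{theorem}

\begin{proof}
If the procedure aborts, $D$ contains a unit of size greater than $t$. By Theorem~\ref{thm:count} and \eqref{eq:param}, the probability of this is at most
\[
\sum_{j>t}n\kappa^{j-1}\rho^j\le n(\log n)^{-5t}\le n^{-49}.
\]
In that case put $\mc P=\emptyset$.

\emph{Reduction to independent units.} Split $\mc P$ into $\mc P'$ and $\mc P''$ by fair coin tosses, and regard the pair as a subset of two disjoint copies of $\mc A$. Distinct parts are disjoint, so Lemma~\ref{lem:couple} applies with $\alpha_A=\rho^{|A|}$. Except with negligible probability, $\mc P'\subseteq\mc G'$ and $\mc P''\subseteq\mc G''$. Here $\mc G'$ and $\mc G''$ are independent, and each contains every unit $A$ independently with a probability $0<p_A\le4\ell\rho^{|A|}$.

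By \eqref{eq:frame} and \eqref{eq:param},
\[
\Big\|\sum_Bp_BP_B\Big\|\le256\,\ell\kappa\rho\le\theta^2/16.
\]
Taking the trace against $P_A$ gives, for every unit $A$,
\begin{equation}\label{eq:row}
\sum_Bp_B\|O_A^\top O_B\|^2\le\ell\theta^2/16.
\end{equation}
Let $\Delta$ be block diagonal with blocks $\sqrt{p_A}\,I$. The matrix with blocks $\sqrt{p_Ap_B}\,O_A^\top O_B$ has the same norm as $\sum_Bp_BP_B$, and $\Delta\Gamma\Delta$ is obtained from it by deleting some blocks. Let $c_{AB}=\|O_A^\top O_B\|$ for a deleted block, and $c_{AB}=0$ otherwise. The norm of the deleted part is at most that of the scalar matrix $(\sqrt{p_Ap_B}\,c_{AB})$. This matrix is symmetric and similar to $(c_{AB}p_B)$. Since $c_{AB}\le c_{AB}^2/\theta$, the latter has row sums at most $\ell\theta/16$ by \eqref{eq:row}. Therefore
\begin{equation}\label{eq:weighted}
\|\Delta\Gamma\Delta\|\le\ell\theta/8.
\end{equation}

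\emph{Sampling columns and rows.} We use the following consequence of the matrix Chernoff bound \cite{tropp12}. Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$, whose mean has norm at most $\mu$. Then the norm of the sum exceeds $\max(8\mu,\ell R)$ with probability at most $de^{-\ell}$. All our dimensions are $n^{O(1)}$, so each of the next three statements fails with negligible probability.

First, $F=\Delta\Gamma[\mc A,\mc G'']$ satisfies $\|F\|^2\le\ell^2\theta^2/8$. To see this, write $FF^\top$ as a sum over block columns. Then $R\le\ell\theta^2/16$ by \eqref{eq:row}, and $\mu\le\ell^2\theta^2/64$ by \eqref{eq:weighted}.

Second, $\sum_{B\in\mc G''}\|\Gamma_{AB}\|^2\le\ell\theta^2$ for all units $A$. Here the terms are scalars, $R=\theta^2$, and the mean is bounded by \eqref{eq:row}.

Third, fix $\mc G''$ with these two properties and let $F'=\Gamma[\mc G',\mc G'']$. Then $\|F'\|\le\ell\theta$. Indeed, $F'^\top F'$ is a sum over block rows with mean $F^\top F$ and with $R\le\ell\theta^2$.

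\emph{Conclusion.} The norm of $\Gamma[\mc P',\mc P'']$ is always at most $n$, and it is at most $\ell\theta$ except with negligible probability. Pad this matrix with zeros and average over the coin tosses. Because the diagonal blocks vanish, the average is $\Gamma_{\mc P}/4$. By Markov's inequality, $\|\Gamma_{\mc P}\|\le8\ell\theta=1/(4\ell)$ except with negligible probability.
\end{proof}

\section{Error Correction}\label{sec:recall}
The noise in a query may depend on the pattern. For instance, a binary neuron can err in only one direction. Each neuron first removes this dependence by adding a little noise of its own. For integers $j$, let $\omega(j)=2^{-|j|}/3$. Let $\bar\nu$ be the law that equals $0$ with probability $1-\varepsilon$ and is drawn from $\omega$ otherwise.

\begin{lemma}\label{lem:channel}
For every channel $Q$ of rate at most $p$ there is a channel $Q'$ with integer outputs such that $Q$ followed by $Q'$ maps every state $b$ to $b+\zeta$, with $\zeta\sim\bar\nu$.
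\end{lemma}

\begin{proof}
Define $Q'(b,j)=\sum_{c}Q^{-1}(b,c)\,\bar\nu(j-c)$. Its rows sum to one, and $(QQ')(b,j)=\bar\nu(j-b)$. It remains to check that $Q'\ge0$. The absolute row sums of $Q-I$ are at most $2p$, so $Q^{-1}$ exists and those of $Q^{-1}-I$ are at most $4p$. Also $\varepsilon\omega\le\bar\nu\le3\omega$ and $\omega(j-c)\le2^S\omega(j-b)$. Hence
\[
Q'(b,j)\ge(\varepsilon-12\cdot2^Sp)\,\omega(j-b)=0.\qedhere
\]
\end{proof}

After this step the query is $x+z$, where the entries of $z$ are independent with law $\bar\nu$. At the cost of a negligible probability, we may replace $\bar\nu$ by its conditioning $\nu$ on $\{-\ell,\dots,\ell\}$. Since $Hx=Hx^1$, the network can compute the syndrome $s=Hz$. From here on, $\nu$ may be \emph{any} known law on $\{-\ell,\dots,\ell\}$ with $\nu(0)\ge1-\varepsilon$. We write $\nu(z)=\prod_i\nu(z_i)$.

The network reveals the syndrome to itself gradually. At precision $\beta$ its constraint neurons hold $y=\beta Hz+\sqrt\beta\,g$, where $g$ is an independent standard Gaussian vector. The conditional law of $z$ given $y$ is
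\begin{equation}\label{eq:post}
\mu(e)\propto\nu(e)\exp\Big(\langle y,He\rangle-\frac\beta2\|He\|^2\Big).
\end{equation}

Let $\mc M$ be the set of \emph{moves}: non-zero integer vectors with entries in $[-2\ell,2\ell]$ that are supported inside a unit of size at most $t$. By Theorem~\ref{thm:count} and \eqref{eq:param}, $|\mc M|=n^{O(1)}$. The network has one stochastic neuron for each move $d$. When the current estimate of $z$ is $e$, its input is
\begin{align*}
h_d={}&\langle Hd,\,y-\beta He\rangle-\frac\beta2\|Hd\|^2\\
&+\sum_i\log\frac{\nu(e_i+d_i)}{\nu(e_i)},
\end{align*}
which equals $\log(\mu(e+d)/\mu(e))$. This is a weighted sum over the constraint neurons, a bias, and one term from each neuron of the unit. Algorithm~\ref{alg:recall} gives the dynamics.

\begin{algorithm}[t]
\caption{Error Correction}\label{alg:recall}
\begin{algorithmic}[1]
\REQUIRE syndrome $s=Hz$, noise law $\nu$, moves $\mc M$
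\ENSURE estimate $e$ of $z$
\STATE Draw $e\sim\nu$. Set $\beta_0=0$ and $y_0=0$.
\FOR{$j=1\to n^6$}
\STATE Set $\beta_j=2^{-n^4}(1+\frac1{16n})^{j-1}$ and $\eta_j=\beta_j-\beta_{j-1}$.
\STATE Set $y_j=y_{j-1}+\eta_js+\sqrt{\eta_j}\,g_j$, with a fresh standard Gaussian vector $g_j$.
\FOR{$L=16\ell|\mc M|$ steps}
\STATE With probability $1/2$ do nothing. Otherwise pick $d\in\mc M$ uniformly, compute $h_d$ at $(\beta_j,y_j)$, and set $e\gets e+d$ with probability $1/(1+\exp(-h_d))$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:recall}
If the entries of $z$ are independent with law $\nu$, then Algorithm~\ref{alg:recall} returns $z$ with probability at least $1-4n^{-2}$.
\end{theorem}

We will show that $e$ remains close in law to a sample from \eqref{eq:post}. The first ingredient concerns weakly interacting blocks, and its proof follows \cite{BB}.

\begin{lemma}\label{lem:weak}
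Let $\pi_0$ be a product measure on a finite set $\prod_A\Omega_A$. Let $v=(v_A)$, where the vector $v_A$ depends only on $u_A\in\Omega_A$ and satisfies $\|v_A\|^2\le\ell$. Let $G$ be symmetric with $\|G\|\le1/(4\ell)$, and let $\pi(u)\propto\pi_0(u)\exp(-v^\top Gv/2)$. Then for every vector $f$ and every function $F$,
\begin{align}
\Var_\pi\langle f,v\rangle&\le2\ell\|f\|^2,\label{eq:lin}\\
\Var_\pi F&\le\sum_{u\sim u'}\min\{\pi(u),\pi(u')\}\,(F(u)-F(u'))^2.\label{eq:poin}
\end{align}
The sum is over ordered pairs that differ in exactly one block.
\end{lemma}

\begin{proof}
Put $J=I/(4\ell)-G$, so that $0\preceq J\preceq I/(2\ell)$. After absorbing $\exp(-\|v\|^2/(8\ell))$ into $\pi_0$, we see that $\pi$ is the $u$-marginal of the density proportional to
\[
\pi_0(u)\exp\big(\langle\xi,J^{1/2}v\rangle-\|\xi\|^2/2\big).
\]
Given $\xi$ the blocks are independent, so $\Cov(v\mid\xi)\preceq\ell I$. The negative logarithm of the density of $\xi$ has Hessian
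\[
I-J^{1/2}\Cov(v\mid\xi)J^{1/2}\succeq I/2.
\]
The Brascamp--Lieb inequality \cite{BL} therefore gives $\Var\psi(\xi)\le2\,\E\|\nabla\psi\|^2$ for smooth $\psi$. For $\psi=\E[F\mid\xi]$ we have $\nabla\psi=J^{1/2}\Cov(v,F\mid\xi)$. By Cauchy--Schwarz, $\|\nabla\psi\|^2\le\frac12\Var(F\mid\xi)$. The law of total variance now yields
\[
\Var_\pi F\le2\,\E\Var(F\mid\xi).
\]
This proves \eqref{eq:lin}. By the Efron--Stein inequality, the right side is at most $\sum_A\E(F(u)-F(u^A))^2$, where $u^A$ is $u$ with block $A$ resampled given $\xi$. Both $u$ and $u^A$ have law $\pi$. The probability of any pair of values is thus at most the smaller of their $\pi$-masses, which proves \eqref{eq:poin}.
\end{proof}

Fix $\beta>0$. Given $y$, let $z'$ be a sample from \eqref{eq:post} that is conditionally independent of $z$. Then $(z',y)$ has the same law as $(z,y)$. In particular $z'\sim\nu$, and $g'=(y-\beta Hz')/\sqrt\beta$ is standard Gaussian. The difference $u=z-z'$ satisfies
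\begin{equation}\label{eq:gauss}
\sqrt\beta\,Hu=g'-g.
\end{equation}
Let $D$ be the support of $u$. If $\emptyset\ne Y\subseteq D$, then one of $z,z'$ is non-zero on at least half of $Y$. Hence
\[
\Pr\{Y\subseteq D\}\le2\cdot2^{|Y|}\varepsilon^{|Y|/2}\le\rho^{|Y|},
\]
and Theorem~\ref{thm:structure} applies to $D$.

Suppose $D$ is separable, with partition $\mc P$. For $A\in\mc P$ let $u_A$ be the restriction of $u$ to $A$, and put
\[
v_A=\sqrt{\beta/2}\;O_A^\top H_Au_A .
\]
The \emph{class} of $(z,z')$ consists of all pairs obtained from it by exchanging $z_i$ and $z_i'$ at some positions. Within a class $D$, $\mc P$, $z+z'$ and $\nu(z)\nu(z')$ are constant. A member is specified by the signs of the entries of $u$. By the parallelogram identity and \eqref{eq:gram}, the law of $u$ given $y$ and the class is proportional to
\begin{equation}\label{eq:class}
\exp\Big(-\frac\beta4\|Hu\|^2\Big)=\exp\Big(-\frac12\|v\|^2-\frac12v^\top\Gamma_{\mc P}v\Big).
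\end{equation}
This has the form required by Lemma~\ref{lem:weak} once the $v_A$ are bounded. Call $(z,z')$ \emph{good} if $D$ is separable and $\|v_A\|^2\le\ell$ for all $A\in\mc P$.

\begin{lemma}\label{lem:good}
For every $\beta>0$, the pair $(z,z')$ is good with probability at least $1-n^{-48}$.
\end{lemma}

\begin{proof}
For each unit $A$ let $b_A=O_A^\top(g'-g)/\sqrt2$. Let $\mc E$ be the event that $\|b_A\|^2>\ell/4$ for some unit. The vectors $O_A^\top g$ and $O_A^\top g'$ are standard Gaussian in dimension at most $2t=o(\ell)$. A union bound over $\mc A$ shows that $\Pr\{\mc E\}$ is negligible. If $D$ is separable, \eqref{eq:gauss} gives
\[
b_A=v_A+(\Gamma_{\mc P}v)_A\qquad(A\in\mc P).
\]

Call a part \emph{heavy} if $\|v_A\|^2>\ell$, and \emph{light} otherwise. Condition on $y$, on a class with $D$ separable, on a non-empty set $\mc H$ of heavy parts, and on the values of $u$ in these parts. We claim that $\mc E$ then has probability at least $1/2$. The claim implies that the event ``$D$ is separable and some part is heavy'' has probability at most $2\Pr\{\mc E\}$. Together with Theorem~\ref{thm:structure}, this proves the lemma.

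Let $\mc L=\mc P\setminus\mc H$, and put
\[
h=\|v_{\mc H}\|^2>\ell|\mc H|,\qquad \phi=v_{\mc H}^\top\Gamma[\mc H,\mc L]\,v_{\mc L}.
\]
Each part in $\mc L$ ranges over its light states. For $0\le r\le1$, consider the law on these states proportional to
\[
\exp\big(-\tfrac12\|v_{\mc L}\|^2-\tfrac12v_{\mc L}^\top\Gamma_{\mc L}v_{\mc L}-r\phi\big).
\]
By \eqref{eq:class}, our conditional law is the case $r=1$. The term $r\phi$ is a sum over parts, so it can be absorbed into the product measure of Lemma~\ref{lem:weak}. Then \eqref{eq:lin} gives $\Var_r\phi\le h/(8\ell)$ for all $r$. At $r=0$ the law is invariant under a change of all signs, so $\E_0\phi=0$. Since $\frac{d}{dr}\E_r\phi=-\Var_r\phi$, we get $\E_1\phi\ge-h/(8\ell)$.

By Chebyshev's inequality, $\phi\ge-h/4$ with probability at least $1/2$. When this happens,
\[
\langle v_{\mc H},b_{\mc H}\rangle=h+v_{\mc H}^\top\Gamma_{\mc H}v_{\mc H}+\phi\ge h/2.
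\]
Hence $\|b_{\mc H}\|^2\ge h/4>\ell|\mc H|/4$, and $\mc E$ occurs.
\end{proof}

Let $\delta_y$ be the conditional probability, given $y$, that $(z,z')$ is not good. Let $\Pi$ be the transition matrix of one inner step of Algorithm~\ref{alg:recall} at $(\beta,y)$. It is lazy and reversible with respect to $\mu$.

\begin{lemma}\label{lem:mix}
For every $y$ and every function $f$ with values in $[0,1]$, we have $\Var_\mu(\Pi^Lf)\le\exp(-\ell)+\delta_y$.
\end{lemma}

\begin{proof}
We have $\Var_\mu f=\frac12\E[F^2\mid y]$, where $F=f(z)-f(z')$. Pairs that are not good contribute at most $\delta_y$. In a given class, the good pairs form a product set over the parts, which is invariant under $u\mapsto-u$. The function $F$ is odd and the law \eqref{eq:class} is even, so $F$ has mean zero on this set. Its second moment there is therefore bounded by \eqref{eq:poin}.

A change in one block replaces $(z,z')$ by $(z+d,z'-d)$ with $d\in\mc M$. Multiply \eqref{eq:poin} by the mass of the good pairs in the class, and sum over classes. The good pairs then contribute to $\Var_\mu f$ at most
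\begin{align*}
&\sum_{z,z',d}\min\{\mu(z)\mu(z'),\,\mu(z+d)\mu(z'-d)\}\\
&\quad\times\big[(f(z)-f(z+d))^2+(f(z')-f(z'-d))^2\big].
\end{align*}
Sum the first term over $z'$ and the second over $z$. A sum of minima is at most the minimum of the sums, and $\mc M=-\mc M$. The expression is thus at most
\[
2\sum_{z,d}\min\{\mu(z),\mu(z+d)\}\,(f(z)-f(z+d))^2.
\]
Now $\mu(z)\Pi(z,z+d)\ge\min\{\mu(z),\mu(z+d)\}/(4|\mc M|)$. Hence
\[
\Var_\mu f\le16|\mc M|\,\langle f,(I-\Pi)f\rangle_\mu+\delta_y .
\]
By laziness, $\Var_\mu(\Pi f)\le\Var_\mu f-\langle f,(I-\Pi)f\rangle_\mu$. Combining the two inequalities gives
\[
\Var_\mu(\Pi f)-\delta_y\le\Big(1-\frac1{16|\mc M|}\Big)(\Var_\mu f-\delta_y).
\]
Since $\Pi f$ also takes values in $[0,1]$, we may iterate $L$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recall}]
Let $\mu_j$ and $\Pi_j$ correspond to $(\beta_j,y_j)$, so that $\mu_0=\nu$. On their common support put $r_j=\mu_{j-1}/\mu_j$. We first show that
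\begin{equation}\label{eq:warm}
\E\sum_e\mu_{j-1}(e)\,r_j(e)\le2.
\end{equation}
Let $z',z''$ be fresh independent samples from $\mu_{j-1}$, and define $\psi(e)=\langle y_j-y_{j-1},He\rangle-\eta_j\|He\|^2/2$. The left side of \eqref{eq:warm} equals $\E\exp(\psi(z'')-\psi(z'))$. Integrating over $g_j$ turns it into
\[
\E\exp\big(\eta_j\langle H(z-z'),H(z''-z')\rangle\big).
\]
For $j=1$ the exponent is $o(1)$, because $\|H\|\le n2^{n^2}$. For $j\ge2$, apply \eqref{eq:gauss} at precision $\beta_{j-1}$. The exponent becomes
\[
\frac{\langle g'-g,\,g'-g''\rangle}{16n}\le\frac{\|g\|^2+2\|g'\|^2+\|g''\|^2}{16n},
\]
where each of $g,g',g''$ is standard Gaussian in $\R^m$. By convexity, the expectation is at most
\[
\E\exp(\|g\|^2/(4n))=(1-1/(2n))^{-m/2}\le2.
\]
This proves \eqref{eq:warm}.

By reversibility, $\mu_{j-1}\Pi_j^L$ has density $\Pi_j^Lr_j$ with respect to $\mu_j$. Let $f=\min(r_j,n^8)$. The distance between $f$ and $r_j$ in $L^1(\mu_j)$ is at most $\mu_{j-1}\{r_j>n^8\}$. Applying Lemma~\ref{lem:mix} to $f/n^8$ gives
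\begin{align*}
d_{\rm TV}(\mu_{j-1}\Pi_j^L,\mu_j)\le{}&\mu_{j-1}\{r_j>n^8\}\\
&+n^8\sqrt{\exp(-\ell)+\delta_{y_j}}\,.
\end{align*}
By \eqref{eq:warm}, Markov's inequality and Lemma~\ref{lem:good}, the expectation of the right side is at most $3n^{-8}$.

Given $z$ and all the $y_j$, the output has law $\mu_0\Pi_1^L\cdots\Pi_{n^6}^L$. Markov kernels do not increase total variation distance, so the errors of the stages add up. The joint law of $z$ and the output is therefore within $3n^{-2}$ of that of the pair $(z,z')$ at the final precision.

The final precision exceeds $2^{n^4}$. By \eqref{eq:gauss}, $\|Hu\|<2^{-2n^3}$ except with negligible probability, and then $Hu=0$ by Theorem~\ref{thm:learn}. If $D$ is also separable, \eqref{eq:gram} forces $v=0$, so $H_Au_A=0$ for every part $A$. Each part has at most $t\le\log n$ elements and is thus recoverable. Hence $u=0$, that is, $z'=z$.
\end{proof}

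\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute $W$ and run Algorithms~\ref{alg:learn} and~\ref{alg:units}, giving up if more than $n\kappa^{2t}$ units appear. Given a query, apply Lemma~\ref{lem:channel} to obtain $x+z$, and subtract the output of Algorithm~\ref{alg:recall}. There are polynomially many steps. Except with negligible probability, all weights and states have magnitude $\exp(n^{O(1)})$. Working with $n^{O(1)}$ bits therefore changes each transition probability by at most $2^{-n}$. Theorems~\ref{thm:learn}, \ref{thm:count} and~\ref{thm:recall} complete the proof.
\end{proof}

\subsection{Some remarks}
First, the proof gives a statement about decoding that does not mention patterns. Let $W$ be any integer matrix with at most $n$ rows and entries of at most $n^2$ bits, in which every $\delta n$ columns are independent over $\R$, for a fixed $\delta>0$. Let $z$ have independent entries from a known law on bounded integers, each non-zero with probability at most $\delta^2/(\log n)^{23}$. Then $z$ can be recovered from $Wz$ in polynomial time, with probability at least $1-1/n$.

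Second, the hypothesis concerns the real span, which is more than a condition on distances between patterns. A random binary linear code has well separated codewords, but they span all of $\R^n$. Theorem~\ref{thm:main} therefore does not conflict with the assumed hardness of decoding such codes.

Third, the result is asymptotic, and the polynomials have large degree. Recall uses weighted sums and logistic neurons, but with high-precision weights and polynomially many hidden neurons. The learning phase uses general linear algebra, so it does not meet the requirement in \cite{SK} that learning also consist of simple neural operations.

\section{Pattern Retrieval Capacity}\label{sec:capacity}
The size of the network does not depend on $|\mc X|$. The next theorem shows that the hypothesis of Theorem~\ref{thm:main} is compatible with almost the largest possible capacity exponent.

\begin{theorem}
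For every $\eta>0$ there is $q>0$ such that, for infinitely many $n$, some pattern set with $q$-redundant $V$ has at least $S^{(1-\eta)n}$ elements. For $q=(\log n)^{-3}$ and all large $n$, there is such a set with $S^{n-O(n/\log n)}$ elements.
\end{theorem}

\begin{proof}
Let $W_0$ be an $m\times n$ matrix of zeros and ones with at most $c$ ones in each row. As $x$ ranges over $\{0,\dots,S-1\}^n$, the vector $W_0x$ takes at most $(cS)^m$ values. Let $\mc X$ be the preimage of a most frequent value. Then $|\mc X|\ge S^n/(cS)^m$ and $V\subseteq\ker W_0$. Columns that are independent modulo $2$ are also independent over $\R$.

Gallager \cite{gallager} showed that for every $c>3$ there is $\delta>0$ with the following property. For all large multiples $n$ of $c$, there is such a matrix with $m=3n/c$ in which any $\delta n$ columns are independent modulo $2$. Taking $c$ large gives the first claim.

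For the second, let $W_0$ be uniformly random with $m=\lfloor n/\log^2n\rfloor$, and take $c=n$. Any fixed $j$ columns are dependent modulo $2$ with probability at most $2^{j-m}$. A random set of density $(\log n)^{-3}$ has at most $m/2$ elements with probability $1-o(1)$. By Markov's inequality and a union bound over sets of size at most $\log n$, the kernel of $W_0$ is $q$-redundant with probability $1-o(1)$.
\end{proof}

\subsection{Comparison with Previous Work}
Table~\ref{tab} lists proved guarantees for efficient recall. Several entries tolerate more errors than ours, or adversarial ones, but each of those restricts the structure of the constraints.

\begin{table}[h]
\caption{Errors corrected for patterns of length $n$}\label{tab}
\centering
\begin{tabular}{|c|p{2.9cm}|p{2.9cm}|}
\hline
Work & Constraints & Errors\\ \hline
\cite{KSS} & known expander & at least $2$\\ \hline
\cite{SK} & sparse, local and global & one per local network\\ \hline
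\cite{conv} & random graph of clusters & $\Omega(n)$, random\\ \hline
\cite{MR17} & sparse and random & $n/\mathrm{polylog}\,n$, adversarial\\ \hline
\cite{ZYL} & binary, bounded degree & $\Omega(n)$, random\\ \hline
\cite{prange} & any, linear distance & $O(\log n)$, adversarial\\ \hline
This paper & any real, linear distance & $n/\mathrm{polylog}\,n$, random\\ \hline
\end{tabular}
\end{table}

\section{Future Works}\label{sec:future}
We have not reached a constant noise rate. The exponent $23$ was not optimized, but removing the logarithms altogether seems to need a new idea. Lemma~\ref{lem:weak} requires the interaction between parts to be small compared with the inverse of the largest $\|v_A\|^2$, and our bound on that quantity grows with $n$.

The proof also uses the law of the noise, through the symmetry between $z$ and $z'$. It would be interesting to know whether $n/\mathrm{polylog}\,n$ errors can still be corrected when their positions are random but their values are chosen by an adversary. Theorem~\ref{thm:structure} does not involve the values and may be useful there. Finally, the two learning rules weaken overactive directions and bind correlated groups of neurons. One may hope to implement both by local synaptic updates.

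\end{document}
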